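# Admissibility of Nearest Neighbor Algorithms and the Role of Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that fit noisy labels exactly can compete with regularized ones. On smooth problems, the interpolated nearest neighbor rule even has smaller asymptotic regret than the optimal $k$NN. This work asks what separates the two when the sample size $n$ is fixed and no smoothness is assumed. We prove that **the $k$NN classifier is inadmissible**. In dimension $d\ge2$, for every $k\ge2$ and $n\ge13k$, an explicit randomized classifier has expected error no larger than that of $k$NN for *every* distribution. Its error is strictly smaller whenever the features have a density and the labels are noisy but informative. In contrast, every interpolating classifier is admissible.

The improvement can be large. If we exclude only feature distributions that are nearly point masses, a classifier can be never worse than $k$NN, at any sample size, and still match any prescribed learning algorithm asymptotically on bounded densities. This holds for $k$ up to nearly $\sqrt n$. For instance, a consistent classifier can be never worse than 3-NN, while none can be never worse than 1-NN. Regression behaves differently: there, nearest neighbor estimates with $2\le k<n$ are inadmissible at every interpolation level.

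## 1 Introduction

Fitting noisy training labels exactly was long regarded as a defect of a learning algorithm. The success of over-parameterized models has changed this view (Wyner et al., 2017; Belkin, Hsu, Ma and Mandal, 2019), and local averaging has become a standard setting in which to study it. Devroye et al. (1998) proved consistency for an interpolating kernel estimate. Belkin et al. (2018) and Belkin, Rakhlin and Tsybakov (2019) obtained minimax rates in regression.

Xing, Song and Cheng (2019) asked whether interpolation can be strictly beneficial. They weighted the $k$ nearest neighbors by distance to the power $-\gamma$, a rule known as interpolated-NN. For smooth distributions, they showed that the ratio of its optimal regret to that of $k$NN converges to a constant $\mathrm{PR}(d,\gamma)$, which is below one for small $\gamma>0$. This constant does not depend on the distribution. However, it does not single out interpolation, because the optimally weighted rule (OWNN) of Samworth (2012) does better without interpolating.

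Two questions follow. Can $k$NN be beaten for *all* distributions at a *fixed* sample size? And does interpolation confer an optimality property that both $k$NN and OWNN lack? We answer yes to both.

1. Every interpolating classifier is admissible, while $k$NN, and OWNN with large $k$, are not (Theorem 1). In particular, interpolated-NN with $k\ge2$ is admissible exactly when $\gamma>0$ (Corollary 2).
2. For $k$NN and OWNN, the gain can be amplified until it matches any competing algorithm (Theorem 3).
3. Under squared loss, interpolation does not confer admissibility (Theorem 5).

The admissibility question goes back to Cover and Hart (1967), who showed that no $k$NN rule dominates 1-NN; see also Devroye et al. (1996, Chapter 5). Bailey and Jain (1978) showed that, for fixed $k$, distance weights cannot improve the limiting error of the plain vote. These results compare nearest neighbor rules with each other. Comparisons among all classifiers are usually approached through no-free-lunch theorems (Devroye, 1982; Wolpert, 1996; Sterkenburg and Grünwald, 2021), and our admissibility proof adapts their argument. Exact distribution-free comparisons have been studied against random guessing (Bleakley and Ramdas, 2026) and against the same learner with less data (Pestov, 2022; Bousquet et al., 2022). To our knowledge, no classifier was known to dominate $k$NN.

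The classifiers constructed here are not meant for practical use, and their constants are poor. Their purpose is to settle exact comparisons, in which no remainder term is allowed.

## 2 Interpolation and Admissibility

Let $Z_i=(X_i,Y_i)$, $0\le i\le n$, be i.i.d. from $P$ on $\mathbb R^d\times\{\pm1\}$. The test point is $Z_0$ and the training set is $\mathcal D=(Z_1,\dots,Z_n)$. Write $\mu$ for the law of $X$ and $f$ for its density when there is one. Put $\eta(x)=P(Y=1\mid X=x)$ and $u=2\eta-1$.

A *classifier* is a Borel function $g(x;\mathcal D)\in[-1,1]$, which predicts $+1$ with probability $(1+g)/2$. Its expected error, and its regret on a set $A$, are
$$
\mathrm{Err}(g)=\tfrac12-\tfrac12\mathbb E[Y_0g],\qquad
\mathrm{Regret}(g;A)=\tfrac12\mathbb E\big[(|u(X_0)|-u(X_0)g)\,1_A(X_0)\big],
$$
where $g=g(X_0;\mathcal D)$. We omit $A$ when $A=\mathbb R^d$.

A classifier $g'$ *dominates* $g$ if $\mathrm{Err}(g')\le\mathrm{Err}(g)$ for every $P$ under which $X$ has a density, with strict inequality for some such $P$. If nothing dominates $g$, then $g$ is *admissible*. Working with densities ensures that a classifier cannot be made admissible by redefining it at the training points.

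Let $(X_{(i)},Y_{(i)})$ be the $i$th Euclidean nearest neighbor of $x$. Interpolated-NN and the rank-weighted classifier are
$$
g_{k,\gamma}=\operatorname{sign}\sum_{i=1}^k\|X_{(i)}-x\|^{-\gamma}Y_{(i)},\qquad
b=\operatorname{sign}\sum_{i=1}^kw_iY_{(i)},
$$
with $\gamma\ge0$ and $w_1\ge\dots\ge w_k\ge0$ summing to one. We set $\operatorname{sign}0=0$, so a tied vote is decided by a fair coin. We average over the ways of breaking distance ties.

Call $g$ *interpolating* if for every $s>0$ there is $t\in(0,s)$ with the following property: $g(x;\mathcal D)=y$ whenever some training point is within $t$ of $x$ and all training points within $s$ of $x$ have label $y$. This holds for 1-NN. It holds for $g_{k,\gamma}$ with $\gamma>0$, by taking $t^{-\gamma}>ks^{-\gamma}$.

## 3 Exact Effect of Interpolation

### 3.1 Model Assumptions

The assumptions concern the rank-weighted classifier $b$. By appending zero weights, we take $k\ge3$.

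- **A.1** $d\ge2$ and $n\ge13k-18$.
- **A.2** For some $j_0\in\{3,\dots,k\}$,
$$\Big|\sum_{3<i\le j_0}w_i-\sum_{j_0<i\le k}w_i\Big|\le w_2+w_3-w_1 .$$

Assumption A.2 says that the outer neighbors can be balanced so that two of the nearest three are never outvoted. It holds for $k$NN with $j_0=\lceil(k+3)/2\rceil$, and for 2-NN with $w=(\frac12,\frac12,0)$. Section 3.5 checks it for OWNN.

For $\delta\in(0,\frac12)$, call $P$ *$\delta$-spread* if no ball of radius $\delta$ has $\mu$-mass above $1-\delta$. For small $\delta$, this excludes only feature distributions that are nearly point masses.

### 3.2 Main Theorem

**Theorem 1.**

(a) *Every interpolating classifier $g$ is admissible. More precisely, fix $\delta\in(0,\frac12)$. If $\mathrm{Err}(g')\le\mathrm{Err}(g)$ for every $\delta$-spread $P$ with a bounded density, then $\mathrm{Err}(g')=\mathrm{Err}(g)$ for every $P$ with a density.*

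(b) *Under A.1 and A.2, there is a classifier $g$ such that*
$$\mathrm{Err}(g)\le\mathrm{Err}(b)\qquad\text{for every distribution }P\text{ on }\mathbb R^d\times\{\pm1\}.$$
*The inequality is strict whenever $X$ has a density and $P(\eta(X)\notin\{0,\frac12,1\})>0$. For such $P$ and fixed weights, the gap stays bounded away from zero as $n\to\infty$.*

Combining the two parts settles the whole interpolated-NN family.

**Corollary 2.** *Let $d\ge2$ and $n\ge13k$. Then $g_{k,\gamma}$ is admissible if and only if $\gamma>0$ or $k=1$.*

Theorem 1 is proved in Appendix B. Part (b) uses the fact that being a neighbor is not a symmetric relation. We exhibit a planar configuration in which labels, updated one at a time by their neighbors' votes, can run around a cycle. Along this cycle we move leave-one-out mistakes from labelings in which two very close points agree to labelings in which they disagree. For two independent points in one small cell, agreement is at least as likely as disagreement. The net gain is therefore a sum of squares, for every $P$.

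### 3.3 Size of the Improvement

The gain in Theorem 1(b) is small, but it is enough to pay for the risk of switching to a different algorithm. Let $h=(h_n)$ be any sequence of classifiers, and put
$$
n'=n-\lceil n/\log n\rceil,\qquad
\rho_n=\Big(\frac{k\log^3n}{n}\Big)^{1/d},\qquad
\epsilon_n=2^d\sup_{\|\xi\|_\infty\le n^{-4}}\|(fu)(\cdot+\xi)-fu\|_{L^1}.
$$
Let $G_n$ be the set of $x$ such that $f\eta$ and $f(1-\eta)$ both have average at least $1/\log n$ on every cube of side $\rho_n$ inside the ball of radius $C_d\rho_n$ about $x$. Here $C_d$ is a constant depending only on $d$. Thus $G_n$ is the region where both labels occur locally.

**Theorem 3.** *Let $d\ge2$ and $\delta\in(0,\frac12)$. Let $b_n$ satisfy A.2, with $k=k_n\le\sqrt n/\log^6n$ for large $n$. For every $h$ there are classifiers $g_n$ with the following properties.*

(a) *$\mathrm{Err}(g_n)\le\mathrm{Err}(b_n)$ for every $n$ and every $\delta$-spread $P$.*

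(b) *If $X$ has a bounded density, then*
$$
\mathrm{Regret}(g_n)\le\mathrm{Regret}(h_{n'})+\mathrm{Regret}(b_n;G_n^c)+\epsilon_n+O\Big(\frac{k\log^5n}{\sqrt n}\Big),
$$
*and the last three terms tend to zero.*

A hold-out comparison of $h$ with $b_n$ would give (a) only up to a small additive error. The point of the theorem is that this error can be removed. By Theorem 1(a), that is impossible when the baseline interpolates.

**Corollary 4.** *Fix $d\ge2$ and $\delta\in(0,\frac12)$, and let "never worse" have the meaning of Theorem 3(a).*

(i) *For each fixed $k\ge2$, some classifier sequence is never worse than $k$NN and is Bayes consistent for every $P$ with a bounded density. No such sequence exists for $k=1$.*

(ii) *Let $d\ge13$, and let $b_n$ be $k$NN with $k\asymp n^{4/(d+4)}$. Suppose $\mu$ has compact support, on which $\eta$ is continuous and $f$ is bounded above and away from zero. Suppose also that $fu$ has bounded variation on $\mathbb R^d$, and that $\{\eta=\frac12\}$ lies in the interior of the support. Then*
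$$\mathrm{Regret}(g_n)\le\mathrm{Regret}(h_{n'})+o(n^{-4/(d+4)}).$$

In (ii), take $b_n$ and $h$ to be the optimally tuned $k$NN and interpolated-NN. In the smooth setting of Xing et al. (2019), their regrets are asymptotic to $cn^{-4/(d+4)}$ and $\mathrm{PR}(d,\gamma)\,cn^{-4/(d+4)}$. Whenever these expansions hold, $g_n$ has limiting ratio at most $\mathrm{PR}(d,\gamma)$, and it loses nothing to $b_n$ on any other $\delta$-spread distribution.

**Remark 1.** The spread condition cannot be dropped from Corollary 4(i). For fixed $k$, a sequence that is at least as good as $k$NN for *all* bounded densities is not consistent for all of them.

Appendix C proves Theorem 3. Appendix D proves Corollary 4 and Remark 1.

### 3.4 Regression

Xing et al. (2019) found that interpolation has the same first-order effect in regression as in classification. Exact comparisons separate the two problems. For real labels, let $\widehat\eta_{k,\gamma}$ be the average of $Y_{(1)},\dots,Y_{(k)}$ with weights proportional to $\|X_{(i)}-x\|^{-\gamma}$.

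**Theorem 5.** *Let $d\ge1$, $\gamma\ge0$ and $2\le k\le n-1$. There is an estimator, linear in the labels, whose MSE is at most that of $\widehat\eta_{k,\gamma}$ whenever $\mathbb EY^2<\infty$. The inequality is strict if $X$ has a density and $\mathrm{Var}(Y\mid X)>0$ almost surely.*

The proof is in Appendix E. The theorem is a distribution-free, out-of-sample counterpart of the result of Cohen (1966) that non-symmetric linear estimates of a Gaussian mean are inadmissible.

### 3.5 Connection with OWNN and No-Free-Lunch Theorems

The OWNN weights satisfy $kw_i=(1+d/2)(1-(i/k)^{2/d})+o(1)$ uniformly in $i$ as $k\to\infty$ (Samworth, 2012). Hence $w_2+w_3-w_1=(1+o(1))w_1$. The signed difference in A.2 increases by $2w_j$ at index $j$, and it changes sign at some $j\ge ck$. Its smallest absolute value is therefore at most $w_j\le(1-c')w_1$, where $c,c'>0$ depend only on $d$. So A.2 holds for large $k$. OWNN is asymptotically better than interpolated-NN on smooth problems, yet only interpolated-NN is admissible.

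No-free-lunch theorems say that all classifiers are equally good on average over labelings, at test points *outside* the training sample. They leave one possible source of uniform improvement: test points that nearly repeat a training point. Interpolating classifiers already exhaust this source, and $k$NN does not. The classifier in Theorem 1(b) uses it by shifting some predictions toward the label of a near duplicate. It takes a step toward interpolation without interpolating.

## 4 Conclusion

Within the interpolated-NN family, interpolation is exactly the property that makes a classifier admissible. Without it, $k$NN can be improved for all distributions at once. Away from point masses, the improvement can be made to match any other algorithm.

Several cases remain open: classification on the line, rank weights that fail A.2, the need for the spread condition when $k\to\infty$, and Corollary 4(ii) for $d\le12$.

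---

# Appendix

Appendix A contains the two main tools, and Appendices B to E prove the results in order. Three ideas are borrowed. Viewing a classifier as an orientation of the cube of labelings is due to Haussler et al. (1994). Certifying an inequality for all i.i.d. laws by a weighted square is in the spirit of Razborov (2007). Paying for selection errors with a small amount of randomization appears in Bousquet et al. (2022).

## A Preliminary Propositions

### A.1 A Gain That Is a Sum of Squares

**Sites.** In the plane, let $J(x,y)=(y,-x)$ be the quarter turn. Define
$$
\begin{array}{lll}
v_0=(-2,10), & v_0'=v_0/100, & v_0''=v_0/200,\\
v_1=(3,19), & v_1'=(3,30), & v_1''=(2,30),\\
v_2=(10,10), & v_2'=(22,9), & v_2''=(22,8),\\
z=(15,22), & z'=(24,32), & z''=(25,32),
\end{array}
$$
and $q=(-2,20)$. Extend by $v_{i+3}=Jv_i$, with indices modulo 12, and likewise for $v_i'$ and $v_i''$. Place points as follows.

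- *Movable points:* one *clock point* at each $v_i$, and two *twins* at $z$.
- *Frozen pairs:* one point of each label at each of $q,Jq,J^2q,J^3q$.
- *Frozen pads:* for each $v\in\{v_0,\dots,v_{11},z\}$, put $j_0-3$ points labelled $+1$ at $v'$ and $k-j_0$ points labelled $-1$ at $v''$.

Let $\omega^*$ be the clock labeling that is $+1$ on $v_0,\dots,v_5$ and $-1$ on the rest. The *pattern* consists of the frozen points and the clock points labelled by $\omega^*$, without the twins. It has $m=13k-19$ points.

Direct computation gives the following squared distances. The rows for $v_0,v_1,v_2$ also hold for their rotations.

| Point | Three nearest points | First pad | Second pad | Every other site |
|---|---|---|---|---|
| $v_0$ | $v_{11}$: 64; pair at $q$: 100 | 101.93… | 102.96… | $>104$ |
| $v_1$ | pair at $q$: 26; $v_0$: 106 | 121 | 122 | $\ge130$ |
| $v_2$ | $v_3$: 64; $v_1$: 130; $v_0$: 144 | 145 | 148 | $\ge164$ |
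| twin | other twin: 0; $v_1$: 153; $v_2$: 169 | 181 | 200 | $\ge208$ |

In each row, the unsquared distances in consecutive columns differ by more than $0.04$. The order of the columns therefore survives if every point is moved by less than $0.01$. All sites are within $60$ of $z$, so additional points farther than $100$ from $z$ do not affect this order either.

**Placement on a grid.** Partition $\mathbb R^d$ into grid cubes $Q$ of side $\rho$, and each cube into $M^d$ congruent *cells* $B$. Put $\kappa=200d^2$. Let $V_Q$ and $U_Q$ be the cubes concentric with $Q$ of sides $(2d+1)\rho$ and $(200\kappa+1)\rho$. The *window* $U_Q$ is a union of $\Lambda=(200\kappa+1)^d$ grid cubes.

Identify the plane with the first two coordinates, and let $c_Q$ be the center of $Q$. Represent each site $p\ne z$ by the grid cube centered at $c_Q+\kappa\rho(p-z)$, and represent $z$ by $V_Q$. These regions are disjoint, lie in $U_Q$, and have radius below $0.01\kappa\rho$. A *copy of the pattern at $Q$* is a set of $m$ sample points with the prescribed regions and labels. Define
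$$
\pi_Q=\mathbb P\big(\text{the points of }Z_1,\dots,Z_{n-1}\text{ in }U_Q\text{ form exactly a copy at }Q\big),\qquad
\theta_B=\mathbb E[Y1_B(X)].
$$

**Proposition 6.** *Assume A.1 and A.2. For every $\rho$ and $M$ there is a function $\Psi(x;\mathcal D)$ such that $b+\Psi\in[-1,1]$ and, for every $P$,*
$$
\mathbb E[Y_0\Psi]=\frac{n}{4\Lambda}\sum_Q\pi_Q\sum_{B\subset V_Q}\theta_B^2. \tag{1}
$$
*Moreover, $\Psi=0$ if the grid cube of $x$ contains more than one training point.*

**Proof.** *Step 1: legal moves.* A *state* $\omega\in\{\pm1\}^{14}$ labels the movable points. Changing one coordinate to $\sigma$ is *legal* in two cases:

- the coordinate is $v_i$, and $v_{i-1},v_{i-2}$ both have label $\sigma$;
- the coordinate is a twin, and $v_1,v_2$ both have label $\sigma$.

Suppose $U_Q$ contains exactly the movable and frozen points, each in its region. Let $b_i$ be the prediction of $b$ at the movable point $i$, computed from all the other points. If changing $i$ to $\sigma$ is legal, the table shows that two of its three nearest neighbors have label $\sigma$. These three then contribute at least $w_2+w_3-w_1$ in favor of $\sigma$. The remaining neighbors are its two pads, in order. By A.2,
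$$\sigma b_i\ge0. \tag{2}$$

*Step 2: four paths.* Start the clock at $\omega^*$. For $j=0,\dots,11$, change $v_{j+6}$ to $+1$ and then $v_j$ to $-1$. These 24 moves are legal, use distinct edges of the cube of states, and return the clock to $\omega^*$. Initially $v_1$ and $v_2$ both have label $+1$. After six moves both have label $-1$.

For each $\sigma\in\{\pm1\}$ and each twin, form the following legal path. Start at $(\omega^*,\sigma,\sigma)$ and run the clock once around. At the first moment when $v_1$ and $v_2$ both have label $-\sigma$, change the chosen twin to $-\sigma$.

For these four paths together, let $\psi_i(\omega_{-i})$ count the moves that change coordinate $i$ from $+1$ to $-1$ while the other coordinates equal $\omega_{-i}$, minus the moves in the opposite direction. The construction is symmetric in the twins, and $|\psi_i|\le4$. By (2), $\psi_ib_i\le0$.

The sum $\sum_i\omega_i\psi_i$ is the number of moves leaving $\omega$ minus the number entering it. Only the endpoints of the paths contribute, so
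$$
\sum_i\omega_i\psi_i(\omega_{-i})=2\cdot1\{\text{clock}=\omega^*\}\cdot(\text{product of the twin labels}). \tag{3}
$$

*Step 3: the perturbation.* Fix $Q$ and a cell $B\subset V_Q$. Let $E_{Q,B}$ be the event that the points of $Z_0,\dots,Z_n$ in $U_Q$ are exactly two twins in $B$, one point in each clock cube, and the correctly labelled frozen points in their cubes.

Put $\Psi^{Q,B}=\psi_i$ if $E_{Q,B}$ holds and $Z_0$ is the movable point $i$. Put $\Psi^{Q,B}=0$ otherwise. This definition does not use $Y_0$. Averaging over which of the $n+1$ points is the test point and applying (3),
$$
\mathbb E[Y_0\Psi^{Q,B}]=\frac{2}{n+1}\binom{n+1}{2}\theta_B^2\,\pi_Q=n\,\pi_Q\theta_B^2 .
$$
Set $\Psi=(4\Lambda)^{-1}\sum_{Q,B}\Psi^{Q,B}$, which gives (1).

A query lies in $\Lambda$ windows, and each window contributes for at most one $B$. Hence $|\Psi|\le1$ and $\Psi b\le0$, so $b+\Psi\in[-1,1]$. Finally, a movable point shares its grid cube with at most one other point. ∎

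### A.2 A Switching Rule Whose Loss Is Quadratic

**Proposition 7.** *Let $K,L\ge1$, $KL\le R$ and $|I|\le R$. For $j\in I$, let $\phi_j:\{\pm1\}^I\to[-2,2]$ not depend on $y_j$. Suppose that $\Sigma(y)=\sum_jy_j\phi_j(y)$ changes by at most $K$ when one coordinate is flipped. Put $S=\sqrt{KLR}$ and $\zeta=40Re^{-L}$.*

*Then there are functions $D_j(y)$, not depending on $y_j$ and defined without reference to any ordering of $I$, such that:*

(i) *$|D_j-\lambda_j\phi_j|\le\zeta$ for some $\lambda_j(y)\in[0,1]$;*

(ii) *$\sum_jy_jD_j\ge\max\{\Sigma-6S,0\}-2R\zeta$ for every $y$;*

(iii) *if the $y_j$ are independent with means $u_j$, then*
$$\mathbb E\sum_jy_jD_j\ge-4R\zeta\sum_{i\ne j}|u_iu_j|.$$

**Proof.** Note that $1\le S\le R$ and $KL/S=S/R$. Define
$$\lambda(y)=\min\{1,\exp(L(\Sigma(y)-6S)/S)\},$$
and let $\lambda_j$ be $\lambda$ with $y_j$ set to $+1$. Then $|\log(\lambda_j/\lambda)|\le S/R\le1$, so $\lambda_j\le e\lambda$ and $|\lambda_j-\lambda|\le2S\lambda/R$. Therefore
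$$T:=\sum_jy_j\lambda_j\phi_j\ge\lambda(\Sigma-4S).$$
If $\Sigma<5S$, then $\lambda\le e^{-L}$ and $\Sigma-5S\ge-7R$. So in all cases
$$T\ge S\lambda-7Re^{-L}. \tag{4}$$

Let $\mathbb E_0$ denote expectation under uniform $y$. Since $\mathbb E_0T=0$, (4) gives $\mathbb E_0\lambda\le7Re^{-L}$. Hence $\mathbb E_0|\lambda_j\phi_j|\le14eRe^{-L}\le\zeta$. Set
$$D_j=\lambda_j\phi_j-\mathbb E_0[\lambda_j\phi_j].$$
This gives (i). Part (ii) holds because $T\ge-\zeta$ always, and $T\ge\Sigma-4S$ when $\Sigma\ge6S$.

For (iii), put $\Gamma=\sum_{i\ne j}|u_iu_j|$. If $\Gamma\ge1$, use (ii). If $\Gamma<1$, then $s=\sum_j|u_j|$ satisfies $s^2\le\Gamma+s$, so $s<2$. Now
$$
\mathbb E[y_jD_j]=u_j\,\mathbb E_0\Big[\lambda_j\phi_j\Big(\prod_{i\ne j}(1+u_iy_i)-1\Big)\Big].
$$
Since $e^t-1\le4t$ on $[0,2]$, this is at most $4\zeta|u_j|\sum_{i\ne j}|u_i|$ in absolute value. Summing over $j$ proves (iii). ∎

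## B Proof of Theorem 1

### B.1 Interpolating Classifiers

Let $\Delta(x,y)$ be the average of $y_0\,(g'-g)(x_0;(x_i,y_i)_{i=1}^n)$ over all permutations of the $n+1$ labelled points. Then $\mathrm{Err}(g)-\mathrm{Err}(g')=\frac12\mathbb E\Delta$. It suffices to show that $\Delta(\cdot,y)=0$ almost everywhere for each $y$.

Fix distinct $x_0,\dots,x_n$ that form a Lebesgue point of every $\Delta(\cdot,y)$. Add a point $x_{n+1}$ at distance more than 3 from all of them. For a probability vector $p$ and $y\in\{\pm1\}^{n+2}$, let $P_{p,y}$ choose $j$ with probability $p_j$, draw $X$ uniformly from the ball of radius $r$ about $x_j$, and set $Y=y_j$.

If $r$ is small and $\delta<p_{n+1}<1-\delta$, this distribution is $\delta$-spread with a bounded density. By hypothesis,
$$F(p,y):=\mathbb E_{P_{p,y}}[Y_0(g'-g)]\ge0 .$$

Now average over uniform $y$. If the test point's ball contains no training point, then $Y_0$ is an independent fair sign and contributes zero. Otherwise, for small $r$, interpolation gives $Y_0g=1$, so the contribution is at most zero. Hence $F(p,y)=0$ for every $y$ and every such $p$.

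The function $F(\cdot,y)$ is a homogeneous polynomial that vanishes on an open subset of the simplex, so it vanishes identically. Its coefficient of $p_0p_1\cdots p_n$ is $(n+1)!$ times the average of $\Delta(\cdot,y_0,\dots,y_n)$ over the product of the first $n+1$ balls. Letting $r\to0$ gives $\Delta(x,y)=0$. ∎

### B.2 Rank-Weighted Classifiers

Let $\Psi_j$ come from Proposition 6 with $M=1$ and $\rho=2^{-j}n^{-1/d}$. Put
$$g=\sum_{j\ge0}2^{-j-1}(b+\Psi_j).$$
By (1), $\mathrm{Err}(g)\le\mathrm{Err}(b)$ for every $P$.

Under the additional hypothesis, a set of positive measure consists of Lebesgue points $x$ of $f\eta$ and $f(1-\eta)$ at which these two values are positive and different. Let $Q(x)$ be the grid cube containing such an $x$. For small $\rho$, every grid cube in $U_{Q(x)}$ carries both labels, $\mu(U_{Q(x)})<1$, and $\theta_{Q(x)}\ne0$. Since $n-1\ge m$, also $\pi_{Q(x)}>0$. So (1) is strictly positive.

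For the last claim, take $\rho=n^{-1/d}$. Then
$$n\sum_Q\pi_Q\theta_Q^2=\int\pi_{Q(x)}\,(n\theta_{Q(x)})^2\,dx .$$
At the same points $x$, we have $n\theta_{Q(x)}\to f(x)u(x)\ne0$. The label counts in the cubes of the window converge to independent Poisson variables with positive means, so $\pi_{Q(x)}$ has a positive limit. Fatou's lemma finishes the proof. ∎

## C Proof of Theorem 3

### C.1 Brief Summary

*Step 1* defines $g_n$. Where both labels are plentiful near the query, it switches from $b$ toward $h$ by Proposition 7. Elsewhere it equals $b+\Psi$.

*Step 2* bounds the possible loss by a very small quadratic form in the $\theta_B$.

*Step 3* shows that the gain (1) exceeds this loss, which proves (a).

*Step 4* proves (b).

### C.2 Details

Write $b=b_n$ and $g=g_n$. Take $\Psi$ from Proposition 6 with $\rho=\rho_n$ and $M=n^4$, and let $C_d=\operatorname{diam}(U_Q)/\rho$. Put
$$
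\mathcal D'=(Z_1,\dots,Z_{n'}),\qquad H=\{0,n'+1,\dots,n\},\qquad R=|H|,
$$
$$
\ell=2\Lambda k\log^4n,\qquad K=3\ell,\qquad L=3\ell\log n .
$$
For $n$ beyond a threshold that does not depend on $P$, A.1 holds, $KL\le R\le n$, $1/\delta\le n$ and $\operatorname{diam}U_Q\le\delta$. We also take the threshold large enough for the last inequality of Step 3. Below it, set $g=b$. Above it, the constants of Proposition 7 satisfy
$$\zeta\le40n^{1-3\ell},\qquad S/R=O(k\log^5n/\sqrt n).$$

*Step 1: the classifier.* Call a query $x\in Q$ *active* if the following hold.

- **(C1)** $U_Q$ contains at most $\ell$ training points.
- **(C2)** Every grid cube in $U_Q$ contains at least $k$ points of $\mathcal D'$ of each label.
- **(C3)** The ordered list of the $k$ nearest neighbors has no ties, and it does not change when $x$ and the training points move within their cells.

By (C2), the neighbors of an active query are within $\sqrt d\rho$ of it, so they lie in $V_Q$. Also by (C2), $\Psi=0$ at an active query.

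For $j\in H$, regard $X_j$ as the query and the other $n$ points as the training set, keeping $\mathcal D'$ fixed. Let $a_j$ be the indicator of activity and $b_j$ the prediction of $b$. The set $I=\{j\in H:a_j=1\}$ depends only on $\mathcal D'$ and the cells of the points in $H$. By (C3), for $j\in I$ the value $b_j$ depends only on cells and labels.

Let $c(x)$ be the Lebesgue average of $h_{n'}(\cdot;\mathcal D')$ over the cell of $x$. Fix $\mathcal D'$, the cells of the points in $H$, and the labels in $H\setminus I$. For $j\in I$, regard
$$\phi_j=c(X_j)-b_j$$
as a function of the labels in $I$. It does not depend on $y_j$.

Flipping $y_j$ changes the $j$th term of $\Sigma$ by at most 4. It changes the $i$th term by at most 2, and only if $\|X_i-X_j\|\le\sqrt d\rho$. By (C1) for $j$, there are at most $\ell$ such $i$. Since $2\ell+4\le K$, Proposition 7 applies. Define
$$
g=\begin{cases}(1-\zeta)(b+D_0),&a_0=1,\\ b+\Psi,&a_0=0.\end{cases}
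$$
This does not use $Y_0$. By Proposition 7(i), $|b+D_0|\le1+\zeta$, so $g\in[-1,1]$. We have
$$g-b=\Psi+(1-\zeta)a_0D_0-\zeta a_0b. \tag{5}$$
The points in $H$ are exchangeable and are treated symmetrically, so
$$\mathbb E[Y_0a_0D_0]=\frac1R\,\mathbb E\sum_{j\in I}Y_jD_j . \tag{6}$$

*Step 2: the loss is quadratic.* Put $\bar u(x)=\theta_B/\mu(B)$ for $x\in B$. Given the cells of the points, their labels are independent with means $\bar u(X_i)$.

Let $\mathcal C_Q$ be the event that $Z_1,\dots,Z_{n-1}$ have at most $\ell$ points in $U_Q$ and include a copy of the pattern at $Q$. Put
$$\chi_Q=\mathbb P(\mathcal C_Q),\qquad \Theta_Q=\sum_{B\subset V_Q}|\theta_B|=\mathbb E\big[|\bar u(X)|1_{V_Q}(X)\big].$$

We first treat the middle term of (5). For $j\in\{0,n\}$, the conditions $a_j=1$ and $X_j\in Q$ imply $\mathcal C_Q$. Apply Proposition 7(iii) conditionally on the data fixed in Step 1. By (6),
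$$
\mathbb E[Y_0a_0D_0]\ge-4\zeta n^2\,\mathbb E\big[a_0a_n|\bar u(X_0)\bar u(X_n)|\big]
\ge-4\zeta n^2\,\mathbb E\Big(\sum_Q1_{\mathcal C_Q}\Theta_Q\Big)^2 .
$$
At most $\Lambda n$ windows contain a sample point. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y_0a_0D_0]\ge-4\zeta\Lambda n^3\sum_Q\chi_Q\Theta_Q^2 . \tag{7}$$

For the last term of (5), let $Q$ contain $X_0$. Condition on the cells of all points and on the labels outside $V_Q$. Reversing every training label in $V_Q$ preserves $a_0$ and negates $a_0b$. So $a_0b$ would have conditional mean zero if these labels were fair. Its conditional mean is affine in each label mean, with slope at most one in absolute value. It is therefore bounded in absolute value by
$$\sum_{i\ge1:\,X_i\in V_Q}|\bar u(X_i)|.$$

This conditional mean vanishes unless $a_0=1$ for some labeling inside $V_Q$. In that case, deleting any one training point in $V_Q$ leaves $n-1$ points with the property that defines $\mathcal C_Q$, because the pattern lies outside $V_Q$. Multiplying by $|\bar u(X_0)|$ and taking expectations gives
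$$|\mathbb E[Y_0a_0b]|\le n\sum_Q\chi_Q\Theta_Q^2 . \tag{8}$$

*Step 3: the gain exceeds the loss.* Let $N_Q$ be the expected number of copies at $Q$ among $Z_1,\dots,Z_{n-1}$. Then
$$\pi_Q=N_Q(1-\mu(U_Q))^{n-1-m}.$$
If $P$ is $\delta$-spread, then $1-\mu(U_Q)\ge\delta$. A union bound over copies gives
$$
\chi_Q\le N_Q\,\mathbb P\big(\mathrm{Bin}(n-1-m,\mu(U_Q))\le\ell\big)
\le\pi_Q\sum_{0\le s\le\ell}(n/\delta)^s\le2n^{2\ell}\pi_Q .
$$
Also $\Theta_Q^2\le\Lambda n^{4d}\sum_{B\subset V_Q}\theta_B^2$. Inserting (1), (7) and (8) into (5),
$$
\mathbb E[Y_0(g-b)]\ge\Big(\frac n{4\Lambda}-400\Lambda^2n^{4d+4-\ell}\Big)\sum_Q\pi_Q\sum_{B\subset V_Q}\theta_B^2\ \ge0 .
$$
This proves (a).

*Step 4: comparison with $h$.* By (5), (6), Proposition 7(ii) and $\mathbb E[Y_0\Psi]\ge0$,
$$\mathbb E[Y_0g]\ge\mathbb E\big[Y_0(a_0c+(1-a_0)b)\big]-6S/R-O(\zeta).$$
The integrand defining the regret is nonnegative, and $a_0$ does not use $Y_0$. Hence
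$$
\mathrm{Regret}(g)\le\mathrm{Regret}(c)+\mathrm{Regret}(b;G_n^c)+\mathbb P(X_0\in G_n,\ a_0=0)+3S/R+O(\zeta).
$$
Averaging over cells is self-adjoint, and it moves $fu$ by at most $\epsilon_n$ in $L^1$. So $\mathrm{Regret}(c)\le\mathrm{Regret}(h_{n'})+\epsilon_n$.

Now let $x\in G_n$, with $n$ large. The count in (C1) has mean at most $\ell/2$. Each count in (C2) has mean at least $\frac12k\log^2n$. By Chernoff bounds, (C1) or (C2) fails with probability $O(n^{-2})$.

If (C2) holds and (C3) fails, then two training points within $2\sqrt d\rho$ of $x$ have distances to $x$ that differ by at most $4\sqrt d\rho/M$. Since $f$ is bounded, this has probability $O(n^2/M)=O(n^{-2})$. The inequality in (b) follows.

It remains to show that the remainder terms vanish. Continuity of translation in $L^1$ gives $\epsilon_n\to0$. Let $x$ be a Lebesgue point of $f\eta$ and $f(1-\eta)$ with $f(x)>0$. There are two cases.

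- If $0<\eta(x)<1$, then $x\in G_n$ for large $n$.
- If $\eta(x)\in\{0,1\}$, condition on the distance to the $(j+1)$th neighbor. This shows that the expected fraction of wrong labels among the $j$ nearest neighbors tends to zero, uniformly in $j\le k$. The weighted vote is a convex combination of these $j$-neighbor votes. By Markov's inequality, $b$ is correct at $x$ with probability tending to one.

Dominated convergence gives $\mathrm{Regret}(b;G_n^c)\to0$. ∎

## D Proofs of Corollary 4 and Remark 1

**Corollary 4(i).** Apply Theorem 3 with a universally consistent $h$, such as a histogram rule (Devroye et al., 1996, Chapter 6).

For $k=1$, Theorem 1(a) forces the error to equal that of 1-NN for every $P$ with a density. When $\eta\equiv\frac23$, this error is $\frac49$, while the Bayes error is $\frac13$. ∎

**Corollary 4(ii).** By compactness, there is $c_0\in(0,\frac12)$ such that $\{|u|\le c_0\}$ is a compact subset of the interior of the support. This set lies in $G_n$ for large $n$.

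By uniform continuity, there is $r>0$ such that, whenever $|u(x)|>c_0$, the function $u$ keeps its sign and satisfies $|u|\ge c_0/2$ on the part of the support within $r$ of $x$. These balls have $\mu$-mass bounded below. Chernoff's and Hoeffding's inequalities then give $\mathrm{Regret}(b_n;G_n^c)=O(e^{-c_1k})$ for some $c_1>0$.

Bounded variation gives $\epsilon_n=O(n^{-4})$. Finally, $k\log^5n/\sqrt n=o(n^{-4/(d+4)})$ because $8/(d+4)<\frac12$. ∎

**Remark 1.** Let $b$ be $k$NN, and suppose $\mathrm{Err}(g)\le\mathrm{Err}(b)$ for all bounded densities. Fix a ball $A$ and a label $y$, and let $3A$ be the concentric ball with three times the radius. Let $P_1$ be uniform on $A$ with label $y$. Let $P_0$ have fair labels and a bounded density that is positive exactly outside $3A$.

Under $(1-t)P_1+tP_0$, test points from $P_0$ contribute nothing to $\mathbb E[Y_0(g-b)]$. At a test point in $A$, we have $b=y$ as soon as $k$ training points lie in $A$. Hence
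$$
0\le\mathbb E[Y_0(g-b)]=-\sum_{j=k}^n\alpha_j(1-t)^{j+1}t^{n-j}+O(t^{n-k+1}).
$$
Here $\alpha_j\ge0$ is $\binom nj$ times the conditional mean of $1-yg$, given that the test point and exactly $j$ training points lie in $A$. Letting $t\to0$ shows that every $\alpha_j$ is zero. So, almost everywhere, $g=y$ on $A$ when $A$ contains at least $k$ training points, all labelled $y$, and $3A\setminus A$ contains none.

Now take $X$ uniform on the unit cube and $\eta\equiv\frac23$. Choose order $n$ disjoint balls $A$ of radius $n^{-1/d}$ in the cube. For each of them, the event just described, with $y=-1$, has probability bounded away from zero. The regret of $g$ is therefore bounded away from zero. ∎

## E Proof of Theorem 5

Suppose $X_0,\dots,X_n$ have distinct pairwise distances; otherwise leave the estimator unchanged. Let $W_{ij}$ be the weight of point $j$ when $\widehat\eta_{k,\gamma}$ predicts at $X_i$ from the other points, with $W_{ii}=0$. Let $e=(I-W)Y$ be the vector of leave-one-out residuals.

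Look for three points, renamed $1,2,3$, such that
$$W_{21}>0,\qquad W_{32}>0,\qquad W_{13}>0,\qquad W_{31}=0 .$$
If there are none, leave the estimator unchanged. Otherwise take the first such triple in the lexicographic order of positions.

There is an antisymmetric $3\times3$ matrix $A$ with $\sum_jA_{ij}W_{ji}=-1$ for $i=1,2,3$. Indeed, these equations read
$$
A_{12}W_{21}=-1,\qquad A_{23}W_{32}-A_{12}W_{12}=-1,\qquad A_{31}W_{13}-A_{23}W_{23}=-1,
$$
and they can be solved in order.

Put $t=1/(1+\|A\|^2)$. Let $e'=(1-t)e+tAe$ on the triple, and $e'=e$ elsewhere. For $i$ in the triple, the coefficient of $Y_i$ in $e_i'$ is $1-t-t\sum_jA_{ij}W_{ji}=1$. So $Y_i-e'_i$ never involves $Y_i$, and its value at the test point defines a linear estimator.

On the triple, antisymmetry gives
$$\|e'\|^2=(1-t)^2\|e\|^2+t^2\|Ae\|^2\le(1-t)\|e\|^2 .$$
By exchangeability, the MSE therefore decreases by $(n+1)^{-1}\mathbb E[\|e\|^2-\|e'\|^2]\ge0$.

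If $\mathrm{Var}(Y\mid X)>0$, each residual has positive conditional variance. For strictness it then suffices that a triple exists with positive probability. On a line, place points at $0,1,6,10$, another $k-2$ points in $(2,3)$, and the rest beyond $100$. Each of the first $k+2$ points has as neighbors all the others in that group except the farthest. Hence the points at $0,1,6$ form a triple. This persists under small perturbations, translation and scaling. A small copy near a Lebesgue density point of $\{f>0\}$ has positive probability. ∎
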